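\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Forall}{\quad\text{for all }}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Exact constants for preconditioned least squares]{Exact Worst-Case Error Constants for Preconditioned Saddle Point Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the worst-case quasi-optimality constant of the preconditioned saddle point least squares method for conforming $\inf-\sup$ stable pairs in Hilbert spaces and symmetric positive definite preconditioners. The known bound is $(M/m_h)\sqrt\kappa$, where $M$ is the continuity constant, $m_h$ the discrete $\inf-\sup$ constant, and $\kappa$ the preconditioned condition number of the Gram operator $A_h$ of the test space. After $k\ge0$ corrections, each consisting of one product with $A_h$ and one exact solve of the preconditioned problem, we obtain an explicit constant
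\[
C_k\le \frac{M}{m_h}\min\Big\{\coth((k+1)\delta),\ 1+\frac{\beta_h}{\sinh((k+1)\delta)}\Big\},\qquad \tanh\frac\delta2=\frac1{\sqrt\kappa}.
\]
Here $\beta_h\in[0,1]$ vanishes when the discrete kernel lies in the continuous one. The constant $C_k$ is attained for every $k$, including the original method $k=0$. In the worst case over problems of all dimensions, no deterministic or randomized method that uses only the discrete data, and accesses $A_h$ through $k$ rounds of products, has a smaller constant.
\end{abstract}
\maketitle

\section{Introduction}

Let $V$ and $Q$ be Hilbert spaces, and let $b(\cdot,\cdot)$ be a bounded bilinear form on $V\times Q$ with a positive $\inf-\sup$ constant. For compatible data $f\in V^*$, we are interested in the solution $p\in Q$ of
\begin{equation}\label{cont}
b(v,p)=\langle f,v\rangle\Forall v\in V.
\end{equation}
The saddle point least squares (SPLS) method \cite{BQ15}, which is closely related to the methods of \cite{CDW,DG}, uses the inner product $a(\cdot,\cdot)$ of $V$ and finite dimensional spaces $V_h\subset V$, $\M_h\subset Q$. It computes $(\bar u_h,\bar p_h)\in V_h\times\M_h$ from
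\begin{equation}\label{spls}
\begin{aligned}
a(\bar u_h,v_h)+b(v_h,\bar p_h)&=\langle f,v_h\rangle&&\Forall v_h\in V_h,\\
b(\bar u_h,q_h)&=0&&\Forall q_h\in\M_h.
\end{aligned}
\end{equation}
Eliminating $\bar u_h$ involves the inverse of the Gram operator $A_h$ of $a(\cdot,\cdot)$ on $V_h$. Bacuta and Jacavage \cite{BJ} substitute a preconditioner $P_h$ for this inverse. If $\tilde a(\cdot,\cdot)$ is the inner product induced by $P_h^{-1}$, their approximation $(u_h,p_h)\in V_h\times \M_h$ is given by
\begin{equation}\label{pspls}
\begin{aligned}
\tilde a(u_h,v_h)+b(v_h,p_h)&=\langle f,v_h\rangle&&\Forall v_h\in V_h,\\
b(u_h,q_h)&=0&&\Forall q_h\in\M_h.
\end{aligned}
\end{equation}
Their main result \cite[Theorem 3.3]{BJ} reads
\begin{equation}\label{old}
\frac{|u_h|}{Mm_2^2}\le\|p-p_h\|\le\frac{M}{m_h}\,\frac{m_2}{m_1}\,E_h,\qquad E_h:=\inf_{q_h\in\M_h}\|p-q_h\|.
\end{equation}
Here $M$ is the norm of $b$, $m_h$ is the discrete $\inf-\sup$ constant, and $m_1^2,m_2^2$ are the extreme eigenvalues of $P_hA_h$. The same factor $m_2/m_1$ is present in the later energy norm estimate of Monsuur, Stevenson, and Storn \cite[Theorem 3.6]{MSS}. We know of no better general bound.

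We have three goals. The first is to find the best constant in the upper bound of \eqref{old}. It involves a number $\beta_h\in[0,1]$ that measures the size of $b$ on the discrete kernel, and it yields
\begin{equation}\label{new0}
\|p-p_h\|\le\frac{M}{m_h}\min\Big\{\frac12\Big(\frac{m_2}{m_1}+\frac{m_1}{m_2}\Big),\ 1+\frac{\beta_h}2\Big(\frac{m_2}{m_1}-\frac{m_1}{m_2}\Big)\Big\}E_h.
\end{equation}
For small $\beta_h$, the gain over \eqref{old} can be arbitrarily large. For $\beta_h=1$, the gain is less than a factor of two, and nothing more is true of $p_h$.

The second goal is to remove the remaining loss. We correct $p_h$ by $k$ steps, each with one product by $A_h$ and one exact solve of a problem of type \eqref{pspls}. The resulting constant $C_k$ is explicit and satisfies
\begin{equation}\label{newk}
C_k\le\frac{M}{m_h}\Big(1+\frac{\beta_h}{2(k+1)}\frac{m_2}{m_1}\Big).
\end{equation}

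The third goal is to prove that $C_k$ is optimal for each $k\ge0$. The competitors are all methods, possibly nonlinear or randomized, that see $b$ only on $V_h\times\M_h$, see $f$ only on $V_h$, and learn $A_h$ from $k$ rounds of products. Optimality refers to the worst case over abstract problems of arbitrary dimension with given $M,m_h,\beta_h,m_1,m_2$.

Section 2 contains the notation and a refined estimate for \eqref{spls}. The correction algorithm and the main error estimate are in Section 3. The matching lower bound is proved in Section 4.

\section{The saddle point least squares discretization}

\subsection{Notation and assumptions}
All spaces are real. The inner products $a(\cdot,\cdot)$ on $V$ and $(\cdot,\cdot)$ on $Q$ have norms $|\cdot|$ and $\|\cdot\|$. We suppose that
\begin{equation}\label{mM}
m\|q\|\le\sup_{v\in V}\frac{b(v,q)}{|v|}\le M\|q\|\Forall q\in Q,
\end{equation}
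with best constants $0<m\le M$. We also suppose that $f$ vanishes on $V_0:=\{v\in V\mid b(v,q)=0\text{ for all }q\in Q\}$. Then \eqref{cont} has exactly one solution $p$.

Let $f_h$ be the restriction of $f$ to $V_h$. As in \cite{BJ}, the operators $A_h:V_h\to V_h^*$, $B_h:V_h\to\M_h$, and $B_h^*:\M_h\to V_h^*$ are given by
\[
\langle A_hw_h,v_h\rangle=a(w_h,v_h),\qquad (B_hv_h,q_h)=\langle B_h^*q_h,v_h\rangle=b(v_h,q_h),
\]
and $S_h:=B_hA_h^{-1}B_h^*$. We also need $G_h:Q\to V_h$, defined by
\[
a(G_hq,v_h)=b(v_h,q)\Forall v_h\in V_h.
\]
Thus $|G_hq|\le M\|q\|$ on $Q$, and $\|q_h\|_{S_h}:=(S_hq_h,q_h)^{1/2}=|G_hq_h|$ on $\M_h$. The discrete $\inf-\sup$ and $\sup-\sup$ constants are the best constants in
\begin{equation}\label{mh}
m_h\|q_h\|\le|G_hq_h|\le M_h\|q_h\|\Forall q_h\in\M_h.
\end{equation}
We assume $\M_h\neq\{0\}$ and $m_h>0$, and we put $\mu:=M/m_h\ge1$.

The discrete kernel $V_{h,0}:=\ker B_h$ is the $a$-orthogonal complement of $G_h\M_h$ in $V_h$. Its \emph{defect} is
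\begin{equation}\label{beta}
\beta_h:=\frac1M\sup_{z\in V_{h,0}}\ \sup_{q\in Q}\frac{b(z,q)}{|z|\,\|q\|}\in[0,1],
\end{equation}
with $\beta_h:=0$ if $V_{h,0}=\{0\}$.

\begin{remark}
We have $\beta_h=0$ exactly when $V_{h,0}\subset V_0$, which is the situation treated in \cite[Section 4]{BJ}. More generally, let $\mathcal Bv\in Q$ be the Riesz representative of $b(v,\cdot)$. If $\operatorname{dist}(\mathcal Bv_h,\M_h)\le\varepsilon M|v_h|$ for all $v_h\in V_h$, then $\beta_h\le\varepsilon$, because $\mathcal Bz\perp\M_h$ for $z\in V_{h,0}$.
\end{remark}

\subsection{A refined error estimate}
In this notation, \eqref{spls} says that
\begin{equation}\label{ubar}
\bar u_h=G_h(p-\bar p_h)\in V_{h,0}.
\end{equation}
The estimate $\|p-\bar p_h\|\le\mu E_h$ is due to \cite{BQ15}. Estimates of this kind usually rest on the projection identity used by Xu and Zikatanov \cite{XZ}; see \cite{Car} for a proof that avoids it. We need a version that keeps track of $|\bar u_h|$. Let $\Pi_h$ be the orthogonal projection of $Q$ onto $\M_h$.

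\begin{prop}\label{p:refined}
The solution of \eqref{spls} satisfies $|\bar u_h|\le\beta_hME_h$ and
\begin{equation}\label{refined}
\|\bar p_h-\Pi_hp\|^2\le(\mu^2-1)\Big(E_h^2-\frac{|\bar u_h|^2}{M^2}\Big).
\end{equation}
\end{prop}
\begin{proof}
Put $e=p-\Pi_hp$ and $d=\bar p_h-\Pi_hp$, so that $\|e\|=E_h$ and $e\perp d$. By \eqref{ubar}, $G_he=\bar u_h+G_hd$, and the two terms are $a$-orthogonal. Hence
\[
|\bar u_h|^2=a(G_he,\bar u_h)=b(\bar u_h,e)\le\beta_hM|\bar u_h|E_h,
\]
which is the first claim. For $\theta\in\R$ we have
\[
|\bar u_h|^2+(1+\theta)^2|G_hd|^2=|G_h(e+\theta d)|^2\le M^2(E_h^2+\theta^2\|d\|^2).
\]
Together with \eqref{mh}, this gives
\[
\big[(1+\theta)^2m_h^2-\theta^2M^2\big]\|d\|^2\le M^2E_h^2-|\bar u_h|^2.
\]
If $\mu>1$, take $\theta=1/(\mu^2-1)$, for which the bracket equals $M^2/(\mu^2-1)$. If $\mu=1$, the bracket is $(1+2\theta)M^2$, and letting $\theta\to\infty$ gives $d=0$.
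\end{proof}

All our constants are values of the function $\Gamma$ defined for $t>0$ by
\begin{equation}\label{Gamma}
\Gamma(t):=\Big(1+\max_{0\le s\le\beta_h}\Big[\sqrt{(\mu^2-1)(1-s^2)}+\mu ts\Big]^2\Big)^{1/2}.
\end{equation}
The bracket is concave in $s$. By the Cauchy--Schwarz inequality, its maximum over $[0,1]$ is $(\mu^2-1+\mu^2t^2)^{1/2}$, attained at $s_*=\mu t(\mu^2-1+\mu^2t^2)^{-1/2}$. The maximum in \eqref{Gamma} is therefore attained at $s=\min\{\beta_h,s_*\}$.

\begin{prop}\label{p:transfer}
If $q_h\in\M_h$ satisfies $\|q_h-\bar p_h\|_{S_h}\le t|\bar u_h|$, then $\|p-q_h\|\le\Gamma(t)E_h$. Furthermore,
\begin{equation}\label{Gbounds}
\mu\max\{1,\beta_ht\}\le\Gamma(t)\le\mu\min\big\{\sqrt{1+t^2},\ 1+\beta_ht\big\},
\end{equation}
and $\Gamma(t)=\mu\sqrt{1+t^2}$ if $\beta_h=1$.
\end{prop}
\begin{proof}
By Proposition \ref{p:refined}, $|\bar u_h|=sME_h$ for some $s\in[0,\beta_h]$. Then $\|q_h-\bar p_h\|\le\mu tsE_h$ by \eqref{mh}, and \eqref{refined} gives
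\[
\|q_h-\Pi_hp\|\le\Big[\sqrt{(\mu^2-1)(1-s^2)}+\mu ts\Big]E_h.
\]
The first claim follows from $\|p-q_h\|^2=E_h^2+\|q_h-\Pi_hp\|^2$.

The choices $s=0$ and $s=\beta_h$ give the lower bound in \eqref{Gbounds}. Maximizing over $[0,1]$ gives $\Gamma(t)\le\mu\sqrt{1+t^2}$, with equality for $\beta_h=1$. Finally, $\Gamma(t)^2\le1+(\sqrt{\mu^2-1}+\mu t\beta_h)^2\le(\mu+\mu t\beta_h)^2$.
\end{proof}

\section{Preconditioning and correction}

\subsection{The preconditioned problem}
Let $P_h:V_h^*\to V_h$ be symmetric and positive definite. Put $\tilde a(w,v):=\langle P_h^{-1}w,v\rangle$ and $|v|_P:=\tilde a(v,v)^{1/2}$. The extreme eigenvalues $m_1^2,m_2^2$ of $P_hA_h$ are the best constants in
\begin{equation}\label{equiv}
m_1^2|v|_P^2\le|v|^2\le m_2^2|v|_P^2\Forall v\in V_h.
\end{equation}
If $m_1=m_2$, then $p_h=\bar p_h$, so we assume $m_1<m_2$. The proofs in this section remain valid for any constants $0<m_1<m_2$ satisfying \eqref{equiv}. Define
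\begin{equation}\label{delta}
\delta:=\log\frac{m_2+m_1}{m_2-m_1},\qquad t_k:=\frac1{\sinh((k+1)\delta)},\qquad C_k:=\Gamma(t_k),
\end{equation}
and note that
\begin{equation}\label{hyp}
\cosh\delta=\frac{m_2^2+m_1^2}{m_2^2-m_1^2},\qquad\sinh\delta=\frac{2m_1m_2}{m_2^2-m_1^2},\qquad\tanh\frac\delta2=\frac{m_1}{m_2}.
\end{equation}

For $g\in V_h^*$, let $(Z_hg,L_hg)$ be the solution of \eqref{pspls} with right-hand side $g$. This is the unique pair in $V_{h,0}\times\M_h$ such that
\begin{equation}\label{ZL}
P_h^{-1}Z_hg+B_h^*L_hg=g.
\end{equation}
It can be computed by the Uzawa PCG iteration \cite[Algorithm 3.4]{BJ}, which uses neither $A_h$ nor a basis of $\M_h$. By uniqueness, $Z_hB_h^*=0$ and $L_hB_h^*=I$.

Let $H$ be the restriction of $Z_hA_h$ to $V_{h,0}$. Then
\begin{equation}\label{H}
\tilde a(Hz,z')=a(z,z')\Forall z,z'\in V_{h,0}.
\end{equation}
Thus $H$ has a basis of eigenvectors that is orthogonal in both inner products, and its eigenvalues lie in $[m_1^2,m_2^2]$. Since $f_h=A_h\bar u_h+B_h^*\bar p_h$, every $w\in V_{h,0}$ satisfies
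\begin{equation}\label{erroreq}
\begin{aligned}
Z_h(f_h-A_hw)&=H(\bar u_h-w),\\
L_h(f_h-A_hw)-\bar p_h&=L_hA_h(\bar u_h-w).
\end{aligned}
\end{equation}

The next estimate shows that errors in $w$ near either end of $[m_1^2,m_2^2]$ have little effect on the $\M_h$ component.

\begin{prop}\label{p:key}
For every $z\in V_{h,0}$,
\begin{equation}\label{key}
\|L_hA_hz\|_{S_h}^2\le\frac{a\big((m_2^2I-H)(H-m_1^2I)z,z\big)}{m_1^2m_2^2}.
\end{equation}
\end{prop}
\begin{proof}
Let $K=P_hA_h$, $y=Hz$, and $q=L_hA_hz$. Applying $A_h^{-1}$ to \eqref{ZL} with $g=A_hz$ gives $G_hq=z-K^{-1}y$. We have $a(K^{-1}y,\cdot)=\tilde a(y,\cdot)$ on $V_h$, and $\tilde a(y,z)=|z|^2$ by \eqref{H}. Therefore
\[
\|q\|_{S_h}^2=|z-K^{-1}y|^2=\tilde a(K^{-1}y,y)-|z|^2.
\]
The operator $K$ is $\tilde a$-symmetric with spectrum in $[m_1^2,m_2^2]$. On this interval $m_1^2m_2^2/\lambda\le m_1^2+m_2^2-\lambda$. Since $\tilde a(Ky,y)=a(y,y)$, it follows that
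\begin{align*}
m_1^2m_2^2\,\tilde a(K^{-1}y,y)&\le(m_1^2+m_2^2)\,\tilde a(y,y)-a(y,y)\\
&=(m_1^2+m_2^2)\,a(Hz,z)-a(H^2z,z).
\end{align*}
Subtracting $m_1^2m_2^2|z|^2$ from both sides proves \eqref{key}.
\end{proof}

\subsection{A correction algorithm and the main estimate}
The weight in \eqref{key} leads to the Chebyshev polynomials of the second kind. We write $\sigma_j:=\sinh(j\delta)$.

\begin{algorithm}[Corrected SPLS]\label{alg}\

{\bf Step 1:} {\bf Set} $w_{-1}=w_0=0$. {\bf Solve} \eqref{pspls} to obtain
\[
z_0=Z_hf_h=u_h,\qquad p_h^{(0)}=L_hf_h=p_h.
\]

{\bf Step 2:} {\bf For} $j=1,\dots,k$, {\bf compute}
\begin{align*}
&{\bf(C1)}&w_j&=w_{j-1}+\frac{\sigma_{j-1}}{\sigma_{j+1}}(w_{j-1}-w_{j-2})+\frac{4}{m_2^2-m_1^2}\frac{\sigma_j}{\sigma_{j+1}}z_{j-1},\\
&{\bf(C2)}&g_j&=f_h-A_hw_j,\\
&{\bf(C3)}&z_j&=Z_hg_j,\qquad p_h^{(j)}=L_hg_j.
\end{align*}
\end{algorithm}

The algorithm uses $k$ products with $A_h$ in total, and $k+1$ solves of \eqref{ZL}. As in \eqref{old}, these solves are taken to be exact.

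\begin{theorem}\label{t:main}
Assume \eqref{mM}, \eqref{mh} with $m_h>0$, and \eqref{equiv} with $0<m_1<m_2$. Let $p$ solve \eqref{cont}, and let $C_k$ be given by \eqref{Gamma} and \eqref{delta}. For every $k\ge0$, the output of Algorithm \ref{alg} satisfies
\begin{equation}\label{main}
\|p-p_h^{(k)}\|\le C_k\inf_{q_h\in\M_h}\|p-q_h\|,
\end{equation}
where
\begin{equation}\label{Ck}
C_k\le\frac M{m_h}\min\Big\{\coth((k+1)\delta),\ 1+\frac{\beta_h}{\sinh((k+1)\delta)}\Big\}.
\end{equation}
If $\beta_h=1$, then $C_k=(M/m_h)\coth((k+1)\delta)$. In addition, for any $\beta_h$,
\begin{equation}\label{left}
\frac{|u_h|}{Mm_2^2}\le\beta_h\inf_{q_h\in\M_h}\|p-q_h\|.
\end{equation}
\end{theorem}
\begin{proof}
Let
\[
x(\lambda):=\cosh\delta-\frac{2\lambda}{m_2^2-m_1^2},\qquad X:=x(H).
\]
By \eqref{hyp}, $x$ maps $[m_1^2,m_2^2]$ onto $[-1,1]$, and
\begin{equation}\label{weight}
\frac{(m_2^2-\lambda)(\lambda-m_1^2)}{m_1^2m_2^2}=\frac{1-x(\lambda)^2}{\sigma_1^2}.
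\end{equation}
Put $e_j=\bar u_h-w_j\in V_{h,0}$. By \eqref{erroreq}, $z_j=He_j$. Using $\sigma_{j+1}+\sigma_{j-1}=2\sigma_j\cosh\delta$, we can rewrite {\bf(C1)} as
\[
\sigma_{j+1}e_j=2X(\sigma_je_{j-1})-\sigma_{j-1}e_{j-2}.
\]
The polynomials $U_j(\cos\vartheta)=\sin((j+1)\vartheta)/\sin\vartheta$ satisfy $U_j=2xU_{j-1}-U_{j-2}$, with $U_{-1}=0$ and $U_0=1$. Since $\sigma_0=0$ and $e_0=\bar u_h$, we obtain
\[
e_k=\frac{\sigma_1}{\sigma_{k+1}}U_k(X)\bar u_h.
\]
Now \eqref{erroreq}, \eqref{key}, and \eqref{weight} give
\[
\|p_h^{(k)}-\bar p_h\|_{S_h}^2\le t_k^2\,a\big((I-X^2)U_k(X)^2\bar u_h,\bar u_h\big)\le t_k^2|\bar u_h|^2,
\]
because $(1-x^2)U_k(x)^2=\sin^2((k+1)\vartheta)\le1$ for $x=\cos\vartheta$. Proposition \ref{p:transfer}, together with $\sqrt{1+t_k^2}=\coth((k+1)\delta)$, proves \eqref{main} and the statements on $C_k$.

Finally, $u_h=H\bar u_h$ by \eqref{erroreq}. Proposition \ref{p:refined} then gives $|u_h|\le m_2^2|\bar u_h|\le m_2^2\beta_hME_h$, which is \eqref{left}.
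\end{proof}

For $k=0$, the theorem and \eqref{hyp} give \eqref{new0}. Since $\beta_hE_h\le\|p-p_h\|$, both inequalities in \eqref{old} are improved. The bound \eqref{newk} follows from $\sinh y\ge y$ and $\delta\ge2m_1/m_2$.

\begin{remark}
The number $\coth\delta$ is the classical Kantorovich constant. Its role in comparing angles and least squares solutions for two inner products is well known \cite{BH,Golub}, and the bound on $1/\lambda$ in Proposition \ref{p:key} comes from the usual proof of the Kantorovich inequality. Using \eqref{pspls} to iterate on \eqref{spls} is known as constraint preconditioning \cite{GOR,KGW}. Foschi \cite{Foschi} applies that idea, with conjugate gradients, to generalized least squares. What we add is the weighted estimate \eqref{key}, the iteration adapted to it, and the exact constants for the discretization error.
\end{remark}

\subsection{Two variants}
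Algorithm \ref{alg} needs bounds for the spectrum of $P_hA_h$. The projected minimal residual method, see \cite{GOR}, does not, and it loses at most a fixed factor. Below, $T_j$ denotes the Chebyshev polynomial of the first kind.

\begin{prop}\label{p:minres}
Under the assumptions of Theorem \ref{t:main}, let $k\ge1$. Let $w$ minimize $|Z_h(f_h-A_hw)|_P$ over $\operatorname{span}\{u_h,Hu_h,\dots,H^{k-1}u_h\}$, and put $q_h=L_h(f_h-A_hw)$. Then
\[
\|p-q_h\|\le\Gamma\Big(\frac{m_2}{(2k+1)m_1}\Big)E_h\le3C_kE_h.
\]
\end{prop}
\begin{proof}
Put $e=\bar u_h-w$. On $[m_1^2,m_2^2]$ we have $(m_2^2-\lambda)(\lambda-m_1^2)\le m_2^2\lambda$. Hence \eqref{H}, \eqref{erroreq}, and \eqref{key} give
\[
m_1^2\|q_h-\bar p_h\|_{S_h}^2\le a(He,e)=|He|_P^2.
\]
Since $u_h=H\bar u_h$, the right side is the minimum of $a(HR(H)^2\bar u_h,\bar u_h)$ over polynomials $R$ of degree at most $k$ with $R(0)=1$. The classical choice
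\[
R(\lambda)=(-1)^k\frac{m_2\,T_{2k+1}(\sqrt\lambda/m_2)}{(2k+1)\sqrt\lambda}
\]
satisfies $\lambda R(\lambda)^2\le m_2^2/(2k+1)^2$ on $[0,m_2^2]$. Thus Proposition \ref{p:transfer} applies with $t=m_2/((2k+1)m_1)$.

By subadditivity, $\tanh((k+1)\delta)\le(2k+2)m_1/m_2$. Therefore $t\le\frac43\sqrt{1+t_k^2}$, and \eqref{Gbounds} gives
\[
\Gamma(t)\le\mu+\tfrac43\mu\sqrt{1+\beta_h^2t_k^2}\le\big(1+\tfrac43\sqrt2\big)C_k\le3C_k.\qedhere
\]
\end{proof}

This variant also takes $k$ products with $A_h$. It does not need $P_h^{-1}$, because $\tilde a(Z_hg,z)=\langle g,z\rangle$ for $z\in V_{h,0}$.

When products with $A_h$ are cheap, one may prefer to solve a single saddle point problem. Let $P_h^{[k]}$ be the standard Chebyshev polynomial preconditioner \cite{JMP}, defined by
\[
P_h^{[k]}A_h=I-\varepsilon\,T_{k+1}\big(x(P_hA_h)\big),\qquad\varepsilon=1/\cosh((k+1)\delta),
\]
with $x$ as in the proof of Theorem \ref{t:main}.

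\begin{prop}
Under the assumptions of Theorem \ref{t:main}, the $\M_h$ component of the solution of \eqref{pspls} with preconditioner $P_h^{[k]}$ has error at most $C_kE_h$. Moreover,
\[
\kappa\big(B_hP_h^{[k]}B_h^*\big)\le\kappa(S_h)\coth^2\big((k+1)\delta/2\big).
\]
\end{prop}
\begin{proof}
The polynomial $1-\varepsilon T_{k+1}(x(\lambda))$ vanishes at zero. Hence $P_h^{[k]}=\pi(P_hA_h)P_h$ for a polynomial $\pi$ of degree $k$, and $P_h^{[k]}$ is symmetric. The spectrum of $P_h^{[k]}A_h$ lies in $[1-\varepsilon,1+\varepsilon]$. By \eqref{hyp}, these bounds replace $\delta$ by $(k+1)\delta$. The error estimate is now the uncorrected case of Theorem \ref{t:main}. The second claim follows from $(1-\varepsilon)S_h\le B_hP_h^{[k]}B_h^*\le(1+\varepsilon)S_h$.
\end{proof}

For $k+1=\lceil m_2/m_1\rceil$ we have $C_k\le\mu\coth2<1.04\,M/m_h$. A fixed reduction of the PCG error in its energy norm then takes $O\big(\frac{M_h}{m_h}\frac{m_2}{m_1}\big)$ products with $P_h$ and $A_h$. This is the order of the iteration bound that \cite[Proposition 3.7]{BJ} gives for $P_h$ itself. For comparison, \eqref{old} applied to $P_h^{[k]}$ gives the larger constant $\mu\coth((k+1)\delta/2)$.

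\section{Optimality of the constants}

\subsection{The class of methods}
Fix numbers
\begin{equation}\label{params}
0<m_h\le M,\qquad0\le\beta_h\le1,\qquad0<m_1<m_2.
\end{equation}
We call a problem, together with its discrete spaces and preconditioner, \emph{admissible} if it satisfies the assumptions of Sections 2 and 3 and has exactly these five constants.

Let $k\ge0$ and $r\ge1$ be integers. A \emph{$(k,r)$-method} receives the numbers \eqref{params}, the vector spaces $V_h$ and $\M_h$, the inner product of $\M_h$, and all of $B_h$, $P_h$, and $f_h$. In each of $k$ successive rounds it selects at most $r$ vectors $v\in V_h$ and receives $A_hv$. It then returns some $\hat p\in\M_h$. Its choices may be arbitrary measurable functions of what it has received and of an independent random seed. Algorithm \ref{alg} is a $(k,1)$-method.

\begin{theorem}\label{t:lower}
Fix \eqref{params} and an integer $n\ge2$ with $n>2kr$. For every $(k,r)$-method there is an admissible problem with $\dim\M_h=n$, $\dim V_h=(k+2)n$, $m=M$, $M_h=m_h$, and $E_h=1$, such that
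\begin{equation}\label{lower}
\EE\|p-\hat p\|^2\ge(1-\varepsilon_n)\,C_k^2,\qquad\varepsilon_n:=\frac{k(k+1)r+1}{n-2kr}.
\end{equation}
The expectation is over the seed. On this problem, Algorithm \ref{alg} satisfies \eqref{main} with equality.
\end{theorem}

Letting $n\to\infty$ and using Theorem \ref{t:main}, we obtain, for all $k$ and $r$,
\[
\inf_{(k,r)\text{-methods}}\ \ \sup_{\text{admissible},\ E_h>0}\ \frac{(\EE\|p-\hat p\|^2)^{1/2}}{E_h}=C_k.
\]
Since $m=M$ in Theorem \ref{t:lower}, the result is also sharp when $Q$ carries the energy norm $\|b(\cdot,q)\|_{V^*}$ used in \cite{MSS}. The proof occupies the next two subsections.

\subsection{A family of admissible problems}\label{s:family}
Put $N=k+1$ and fix a unit vector $\xi\in\R^n$. The family is indexed by orthogonal $n\times n$ matrices $O_1,\dots,O_N$. Write
\[
\Theta_0=I,\qquad\Theta_i=O_i\cdots O_1,\qquad\xi_i=\Theta_i\xi,\qquad\eta=\xi_N.
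\]
The Euclidean norm is denoted by $|\cdot|_2$.

\emph{The test space.} Let $V_h=(\R^n)^{N+1}$, with elements $v=(v_0,\dots,v_N)$. We identify $V_h^*$ with $V_h$ through the dot product. Let $\omega_0=\omega_N=\frac12$, let $\omega_i=1$ otherwise, and put $\tau=(m_2^2-m_1^2)/4$. Define
\[
\tilde a(v,v)=\sum_{i=0}^N\omega_i|v_i|_2^2,\qquad a(v,v)=m_1^2\,\tilde a(v,v)+\tau\sum_{i=1}^N|v_i-O_iv_{i-1}|_2^2.
\]
The last sum lies between $0$ and $4\tilde a(v,v)$. These values are reached for $v_i=\xi_i$ and $v_i=(-1)^i\xi_i$, respectively. Thus $m_1,m_2$ are the best constants in \eqref{equiv}. Since $m_1^2+2\tau=2\tau\cosh\delta$, we have
\begin{equation}\label{Ah}
(A_hv)_i=\tau\big(2\omega_i\cosh\delta\;v_i-O_iv_{i-1}-O_{i+1}^Tv_{i+1}\big),
\end{equation}
where terms containing $v_{-1}$ or $v_{N+1}$ are omitted.

Let $c=\tau\sinh\delta\,\sinh(N\delta)$ and $\nu=(c\cosh(N\delta))^{-1/2}$. Define $\phi\in V_h$ and $\Psi:\R^n\to V_h$ by
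\[
\phi_i=\nu\cosh((N-i)\delta)\,\xi_i,\qquad(\Psi y)_i=\nu\cosh(i\delta)\,\Theta_i\Theta_N^Ty.
\]
Substitution in \eqref{Ah} gives
\begin{equation}\label{green}
A_h\phi=\nu c\,(\xi,0,\dots,0),\qquad A_h\Psi y=\nu c\,(0,\dots,0,y).
\end{equation}
It follows that
\[
|\phi|=1,\qquad|\Psi y|=|y|_2,\qquad a(\phi,\Psi y)=\frac{\eta\cdot y}{\cosh(N\delta)}.
\]
By \eqref{green}, the $a$-orthogonal complement of the range of $\Psi$ is $W=\{v\mid v_N=0\}$. Put
\[
\psi=\Psi\eta,\qquad\zeta=\coth(N\delta)\,\phi-t_k\psi.
\]
Then $a(\zeta,\Psi y)=0$ for all $y$, so $\zeta\in W$, and $|\zeta|^2=\coth^2(N\delta)-t_k^2=1$. As $\dim W\ge2$, we can choose $\zeta'\in W$ with $|\zeta'|=1$ and $a(\zeta,\zeta')=0$.

\emph{The form $b$.} Let $s\in[0,\beta_h]$ be a maximizer in \eqref{Gamma} for $t=t_k$. Put
\[
\alpha=\sqrt{(M^2-m_h^2)(1-s^2)},\qquad\rho=\frac{\alpha+Mst_k}{m_h}=\sqrt{C_k^2-1}.
\]
Take $Q=\R^n\oplus\ell^2$ and $\M_h=\R^n$, and let $\chi_1,\chi_2,\dots$ be the standard basis of $\ell^2$. Define $G:Q\to V_h$ by
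\[
Gy=m_h\Psi y\ \ (y\in\M_h),\qquad G\chi_1=-\alpha\psi+Ms\zeta,\qquad G\chi_2=M\beta_h\zeta',
\]
and $G\chi_j=0$ for $j\ge3$.

We claim that $\|G\|\le M$. The spaces $\M_h\cap\eta^\perp$, $\operatorname{span}\{\chi_2\}$, and $\operatorname{span}\{\eta,\chi_1\}$ are mutually orthogonal, and so are their images. On the first two, $G$ has norm $m_h$ and $M\beta_h$. On the third, $M^2\|q\|^2-|Gq|^2$ has the matrix
\[
\begin{pmatrix}M^2-m_h^2&m_h\alpha\\ m_h\alpha&m_h^2(1-s^2)\end{pmatrix},
\]
whose diagonal is nonnegative and whose determinant is zero. This proves the claim.

Let $G^T$ be the Hilbert adjoint of $G$. Let $V=V_h\oplus Q$ be the orthogonal sum, where $V_h$ carries $a(\cdot,\cdot)$, and set
\[
b\big((v,w),q\big)=a(v,Gq)+\big(w,(M^2I-G^TG)^{1/2}q\big).
\]
The functional $b(\cdot,q)$ has norm $M\|q\|$, so \eqref{mM} holds with $m=M$. Also $G_h=G$, so both constants in \eqref{mh} equal $m_h$, and $V_{h,0}=W$. For $z\in W$,
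\[
\|G^Tz\|^2=M^2s^2a(z,\zeta)^2+M^2\beta_h^2\,a(z,\zeta')^2.
\]
Hence the defect \eqref{beta} equals the prescribed $\beta_h$.

\emph{The solution.} Take $p=\rho\eta+\chi_1$ and $f=b(\cdot,p)$. The problem is admissible, $E_h=1$, and $\|p\|=C_k$. Moreover,
\[
Gp=Ms(t_k\psi+\zeta)=Ms\coth(N\delta)\,\phi.
\]
By \eqref{green}, for $v\in V_h$ and $y\in\M_h$,
\begin{equation}\label{data}
b(v,y)=m_h\nu c\;v_N\cdot y,\qquad\langle f_h,v\rangle=Ms\coth(N\delta)\,\nu c\;v_0\cdot\xi.
\end{equation}
In particular, the initial input of a $(k,r)$-method does not depend on $O_1,\dots,O_N$.

\subsection{Proof of the lower bound}
The datum $f_h$ lives in block $0$, while $\eta$ is reached only after $k+1$ successive rotations. We show that $k$ rounds do not suffice to find it. Write $\Pi_D$ for the orthogonal projection onto a subspace $D\subset\R^n$.

\begin{prop}\label{p:hidden}
Let $O_1,\dots,O_N$ be independent and Haar distributed, and let $n>2kr$. The output of any $(k,r)$-method on the problem of Section \ref{s:family} satisfies
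\[
\EE\,|\Pi_{\operatorname{span}\{\hat p\}}\eta|_2^2\le\varepsilon_n.
\]
\end{prop}
\begin{proof}
By conditioning on the seed, we may assume that the method is deterministic. Whenever it selects $v$, we record $O_iv_{i-1}$ and $O_i^Tv_i$ for $1\le i\le N$. By \eqref{Ah}, this record determines $A_hv$.

For $1\le i\le N$ and $0\le j\le k$, let $D_i^j$ be the span of $v_{i-1}$ and $O_i^Tv_i$, over all $v$ selected in the first $j$ rounds. Then $\dim D_i^j\le2rj$, and the record of these rounds determines $D_i^j$ and the restriction of $O_i$ to it. Put also $D_{N+1}^N=\operatorname{span}\{\hat p\}$, and define
\[
\gamma_j=\EE\,|\Pi_{D_{j+1}^j}\xi_j|_2^2,\qquad0\le j\le N.
\]
We have $\gamma_0=0$, and we must bound $\gamma_N$.

Fix $1\le j\le N$, and write $D=D_j^{j-1}$ and $F=D_{j+1}^j$. Let $\mathcal G$ be the $\sigma$-algebra generated by all $O_i$ with $i\ne j$ and by the record of the first $j-1$ rounds. Then $\xi_{j-1}$, $D$, and $O_j|_D$ are $\mathcal G$-measurable. So is $F$. Indeed, for $j\le k$ it is determined by $O_{j+1}$ and the vectors selected up to round $j$, and these depend only on earlier answers. For $j=N$ it is determined by the record of all $k$ rounds.

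Conditionally on $\mathcal G$, the restriction of $O_j$ to $D^\perp$ is a uniformly distributed isometry onto $(O_jD)^\perp$. To see this, fix the other matrices and reveal the recorded products with $O_j$ and $O_j^T$ one at a time. Each is taken at a vector determined by the previous products. Suppose that $O_j$ is known on $D'$ and is uniform from $(D')^\perp$ onto $(O_jD')^\perp$. The next product reveals nothing new, or the image of one unit vector of $(D')^\perp$, or the preimage of one unit vector of $(O_jD')^\perp$. The inverse of a uniform isometry is uniform, and a uniform isometry conditioned on its value at one vector is uniform between the orthogonal complements. The assertion follows by induction.

Now decompose
\[
\xi_j=O_j\Pi_D\xi_{j-1}+y,\qquad y=O_j(I-\Pi_D)\xi_{j-1}.
\]
The first term is $\mathcal G$-measurable. Given $\mathcal G$, the vector $y$ is uniform on a centered sphere of radius at most one, in a subspace of dimension at least $n-2kr$. It has mean zero, and its covariance is at most $I/(n-2kr)$. Therefore
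\[
\EE\big[\,|\Pi_F\xi_j|_2^2\mid\mathcal G\,\big]\le|\Pi_D\xi_{j-1}|_2^2+\frac{\dim F}{n-2kr}.
\]
The first term on the right has expectation $\gamma_{j-1}$. We have $\dim F\le2rj$ for $j\le k$, and $\dim F\le1$ for $j=N$. Taking expectations and summing over $j$ gives $\gamma_N\le\varepsilon_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
For each problem of Section \ref{s:family},
\[
\|p-\hat p\|^2=1+|\rho\eta-\hat p|_2^2\ge1+\rho^2\big(1-|\Pi_{\operatorname{span}\{\hat p\}}\eta|_2^2\big).
\]
By Proposition \ref{p:hidden}, the average of the right side over the matrices and the seed is at least $C_k^2-\rho^2\varepsilon_n\ge(1-\varepsilon_n)C_k^2$. Hence \eqref{lower} holds for some fixed $O_1,\dots,O_N$.

It remains to run Algorithm \ref{alg} on this problem. The operator $P_h$ is block diagonal. So if $g\in V_h^*$ vanishes in block $N$, then $Z_hg=P_hg$ and $L_hg=0$. Put $g_0=f_h$. By \eqref{Ah}, \eqref{data}, and induction, $w_j$ is supported in the blocks $i<j$, and $g_j,z_j$ are supported in the blocks $i\le j$, for all $j\le k$. As $k<N$, we get $p_h^{(k)}=0$ and $\|p-p_h^{(k)}\|=\|p\|=C_kE_h$.
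\end{proof}

\begin{remark}
Tridiagonal examples hidden by rotations are a classical tool of complexity theory \cite{Nem,NY}. Lower bounds for randomized linear solvers are proved in \cite{DEM,Shamir}, and a one-sided form of the conditioning property in Proposition \ref{p:hidden} is \cite[Theorem 3.1]{DEM}. Those works concern the algebraic error in a linear system. Theorem \ref{t:lower} concerns the discretization error, treats solves of \eqref{pspls} as free, and identifies the constant for each $k$. It does not cover methods that use $b$ outside $V_h\times\M_h$, or that exploit further structure of a particular differential equation.
\end{remark}

\section{Conclusion}
For conforming stable pairs and symmetric positive definite preconditioners, the best constant for \eqref{pspls} in terms of $M,m_h,\beta_h,m_1,m_2$ is $C_0$. The quality of the preconditioner affects it only to the extent allowed by the kernel defect $\beta_h$. With $k$ products by $A_h$ and exact solves of the preconditioned problem, the constant drops to $C_k$, which tends to $M/m_h$ geometrically. No $(k,r)$-method does better in the worst case. We have counted only products with $A_h$ in the lower bound; the optimal constant when products with $B_h$, $B_h^*$, and $P_h$ are limited as well is not determined here.

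\end{document}
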